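# Exchangeable Labels from Useful Noise: Polynomial-Time Co-Sufficient Sampling for Logistic Regression with $o(\sqrt n)$ Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A resampling test for logistic regression needs artificial label vectors that are exchangeable with the observed one, although the coefficients are unknown. With continuous covariates, conditioning on the sufficient statistic returns only the observed labels. Approximate co-sufficient sampling removes this degeneracy, but its computation, power and behavior in growing dimension were left open. This paper answers these questions for logistic regression. We start from the fact that labels drawn from a posterior distribution can stand in for true labels, and we design added noise that makes the posterior easy to sample and insensitive to the coefficients. For $n$ observations, $d$ covariates and maximal leverage $\ell$, any number of copies can be made exchangeable with the data up to error $O(\sqrt{\ell d})$, at a cost of about $n^3$ operations each. For balanced designs the error is $O(d/\sqrt n)$, a factor $\sqrt d$ below the earlier bound. The resulting test for a candidate variable has optimal local power for every design with $\ell d^2\to0$, and for Gaussian designs with $d=o(\sqrt{n/\log n})$. A reduction shows that a polynomial improvement of the rate $d/\sqrt n$ would cross the conjectured computational threshold of random vector balancing.

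**Keywords:** Co-sufficient sampling; Exchangeability; Logistic regression; Markov chain mixing; Noisy labels; Variable selection

## 1. Introduction

Resampling is a standard way to calibrate a statistic whose null distribution is unknown. For binary data it is used to check model fit, to test candidate variables, and to carry out randomization inference in observational studies [1–3]. The null model is usually logistic regression: the labels $Y_1,\dots,Y_n\in\{0,1\}$ are independent, with

$$
\Pr(Y_i=1)=p_i=\frac1{1+\exp(-x_i^\top\beta^*)}. \tag{1.1}
$$

The design $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$ and full column rank, and $\beta^*$ is unknown.

The classical method conditions on the sufficient statistic $X^\top Y$. With continuous covariates this statistic determines $Y$, so the test has no power. Barber and Janson [4] proposed approximate co-sufficient sampling (aCSS), which conditions on a randomly perturbed estimator. They bounded its error, and raised computation, power and higher dimensions as open questions. For logistic regression, the problem is to produce copies of $Y$ that are nearly exchangeable with $Y$, random enough to give a powerful test, and computable in polynomial time.

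Wu and Liang [5], following Ahfock and McLachlan [6], treat label noise as a resource. Their analysis rests on the observation that labels drawn from the posterior class probabilities have the same joint law with the features as true labels. They use it for estimation. We use it for resampling. The observation holds for the posterior given any side information, so we are free to design that information, and a suitably noisy summary of the labels meets all three requirements.

Write $H=X(X^\top X)^{-1}X^\top$ for the hat matrix and $\ell=\max_iH_{ii}$ for the maximal leverage. A design is *balanced* if $\ell=O(d/n)$. The paper makes three contributions.

1. We construct copies with the following statistical properties.
   - Their **exchangeability** error can be made $O(\sqrt{\ell d})$, however many copies are drawn. It vanishes for balanced designs with $d=o(\sqrt n)$.
   - They are **fresh**. When $\ell d\to0$, the noise can be tuned so that they disagree with $Y$ asymptotically as often as the labels of an independent expert would.
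   - The test for a candidate variable has **relative efficiency** one, under the design conditions in Theorem 2.

2. We give a polynomial-time sampler. It simulates a Markov chain whose spectral gap is at least one for every admissible design and every data set. To our knowledge, no polynomial mixing guarantee was previously available for aCSS in logistic regression of growing dimension.

3. We prove that every nearly exchangeable relabeling method solves a vector balancing problem. Under a hardness hypothesis for that problem, both the rate $d/\sqrt n$ and the threshold $d\approx\sqrt n$ are optimal for polynomial-time methods, up to factors $n^{o(1)}$.

Section 2 reviews the background. Section 3 gives the construction and its statistical theory, Section 4 gives the sampler, and Section 5 studies sharpness. Section 6 concludes. All proofs are in the appendices.

## 2. Preliminaries and Literature Review

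Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $e_i$ is a coordinate vector, and $A^{\circ k}$ is an entrywise power. We put $v_i=p_i(1-p_i)$ and $V=\operatorname{diag}(v_i)$.

### 2.1. Approximate Co-Sufficient Sampling

Given copies $Y^{(1)},\dots,Y^{(M)}$ and a statistic $S$, define

$$
P=\frac{1+\#\{j:S(Y^{(j)})\ge S(Y)\}}{M+1}. \tag{2.1}
$$

The *exchangeability error* is the total variation (TV) distance from the law of $(Y,Y^{(1)},\dots,Y^{(M)})$ to the set of exchangeable laws. If it is at most $\varepsilon$, then $\Pr(P\le\alpha)\le\alpha+\varepsilon$ for every $S$.

In model (1.1), aCSS amounts to conditioning on $X^\top Y$ plus Gaussian noise. The leading term of the error bound in [4] is the typical norm of the noise times the estimation error. Suppose that $X^\top X\asymp nI$ and that the noise has variance $sn$ in each coordinate. That term is then of order

$$
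\sqrt{snd}\cdot\sqrt{d/n}=d\sqrt s. \tag{2.2}
$$

For a balanced design, a single label can be changed at bounded cost in log-likelihood when $s\gtrsim d/n$. At that noise level, (2.2) vanishes only if $d=o(n^{1/3})$.

Later work treats regularized estimators [7] and conditioning on posterior draws of the parameter [8]. A fast one-step method with fixed-dimensional asymptotic guarantees appears in [9]. Implementations of aCSS use Markov chains arranged as in Besag and Clifford [10]. This preserves validity when the chain mixes slowly, but the copies may then stay close to $Y$.

### 2.2. Posterior Labels as Useful Noise

An expert in the model of [5, 6] draws label $i$ from $\operatorname{Bernoulli}(p_i)$. The expert disagrees with $Y_i$ with probability $2v_i$, yet the two label vectors are exchangeable. More generally, let $T$ be any random summary of $Y$. Then $Y$ and any number of independent draws from the law of $Y$ given $T$ are exchangeable.

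When $\beta^*$ is unknown, [5] suggests generating the labels from an estimate. Without further conditioning this is the parametric bootstrap, which does not preserve exchangeability [4]. We will choose $T$ so that substituting an estimate barely changes the posterior.

### 2.3. Sampling Binary Models with Quadratic Interactions

A Gaussian summary turns the posterior into an Ising model. General sampling results for such models require a small interaction norm [11], or allow a few large eigenvalues at exponential cost [12]. Here there are $d$ eigenvalues of size $1/s\to\infty$.

We use instead the Bochner method of Boudou, Caputo, Dai Pra and Posta [13]. For continuum gases with pair potential $\phi$, Kondratiev, Kuna and Ohlerich [14] showed that positive definiteness of $1-e^{-\phi}$ gives a spectral gap at every activity. A related discrete criterion is in [15]. The gap estimate in our Lemma 1 is a finite version of these results, and its variance estimate uses the duality argument behind Brascamp–Lieb inequalities. The new step is to design the noise so that the posterior falls in this class.

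Random walks that balance covariates [16, 17] are also related, but they do not address resampling under an unknown parameter.

## 3. Exchangeability and Relative Efficiency with Noisy Labels

The construction has one tuning parameter, the noise level $s$. We make two assumptions.

- **(A1)** $2\ell\le s\le1/2$.
- **(A2)** $X^\top VX\succeq v_0X^\top X$ for a constant $v_0>0$.

Assumption (A1) can be checked from the design. Assumption (A2) is a lower bound on the Fisher information. It holds, for example, when the $p_i$ stay away from 0 and 1. The method does not need to know $v_0$.

Define the $n\times n$ matrices

$$
K=H/s,\qquad J_{ij}=-\log(1-K_{ij}),\qquad \Psi=J-K=\sum_{k\ge2}\frac{K^{\circ k}}k. \tag{3.1}
$$

By (A1), $|K_{ij}|\le1/2$. By the Schur product theorem, $\Psi\succeq0$. Draw $\xi,\xi'\sim N(0,I_n)$, independently of each other and of $Y$. The summary is $T=(U,W)$, where

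$$
U=X^\top(Y+\sqrt s\,\xi),\qquad W=\Psi^{1/2}Y+\xi'. \tag{3.2}
$$

The first component is the sufficient statistic of the noisy labels $Y+\sqrt s\,\xi$, as in aCSS. The second component is added to change the form of the posterior. Put

$$
\tau=s^{-1}X(X^\top X)^{-1}U+\Psi^{1/2}W=JY+Z, \tag{3.3}
$$

where $Z\sim N(0,J)$ is independent of $Y$. As a function of $y$, the likelihood of $T$ is proportional to $\exp(\tau^\top y-y^\top Jy/2)$. Under coefficients $\beta$, the posterior of the labels is therefore

$$
\mu_\beta(y)\propto e^{h^\top y}\prod_{i<j}(1-K_{ij})^{y_iy_j},
\qquad h_i=x_i^\top\beta+\tau_i-\tfrac12J_{ii}. \tag{3.4}
$$

Let $\hat\beta$ be the logistic fit to the noisy labels. It minimizes

$$
F(\beta)=\sum_i\log(1+e^{x_i^\top\beta})-U^\top\beta, \tag{3.5}
$$

and we set $\hat\beta=0$ if no minimizer exists. The *ideal copies* are independent draws from $\mu_{\hat\beta}$, given $(Y,T)$. This section studies ideal copies, and Section 4 computes them.

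### 3.1. Exchangeability

Let

$$
r=\sqrt s\,\|X(\hat\beta-\beta^*)\|,\qquad \varepsilon=\mathbb E\min\{1,r/2\}.
$$

The following result is proved in Appendix A.

**Theorem 1 (Exchangeability).** *Assume (A1). For every $M$, the ideal copies have the following properties.*

1. *Their exchangeability error is at most $\varepsilon$.*
2. *For every statistic $S$, every $\alpha\in(0,1)$ and every $\rho>0$,*
$$
\Pr(P\le\alpha)\le\alpha\exp\!\big(\rho\sqrt{2\log(1/\alpha)}\big)+\Pr(r>\rho).
$$
3. *If (A2) also holds, then $\varepsilon\le(e/v_0)\sqrt{sd}$.*

*Parts 1 and 2 hold for any estimator that is a function of $T$, including an approximate minimizer of (3.5).*

Part 3 improves (2.2) by a factor $\sqrt d$. With $s$ a constant multiple of $\ell$, it gives error $O(\sqrt{\ell d})$. Part 2 bounds the relative inflation of the level, which matters when many variables are tested at a small $\alpha$.

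### 3.2. Asymptotic Relative Efficiency

Copies equal to $Y$ would be exactly exchangeable, so we must also show that ours are useful. Let $w\in\mathbb R^n$ be a candidate variable outside the column space of $X$. After rescaling $w$, write

$$
w=Xb+z,\qquad X^\top Vz=0,\qquad z^\top Vz=1. \tag{3.6}
$$

We test for this variable with $S(y)=w^\top y$. Neither the rescaling nor the decomposition is needed to run the test. For fixed $\theta\ge0$, the local alternative has logits

$$
X\beta^*+\theta z=X(\beta^*-\theta b)+\theta w. \tag{3.7}
$$

The cost of conditioning on $W$ is measured by

$$
\kappa=\sup\Big\{\sum_{k\ge2}a^\top K^{\circ k}a:\ \|a\|=1,\ X^\top a=0\Big\}.
$$

Let $\Phi$ be the standard normal distribution function. The next theorem is proved in Appendix B.

**Theorem 2 (Freshness and Relative Efficiency).** *Assume (A1) and (A2).*

1. *The disagreement rate and the mutual information satisfy*
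$$
\Big|\frac1n\mathbb E\|Y-Y^{(1)}\|_1-\frac1n\sum_i2v_i\Big|\le\frac\ell s+\varepsilon,
\qquad
I(Y;T)\le\frac d2\log\Big(1+\frac1{4s}\Big)+\frac{\ell d}{8s^2}.
$$

2. *Suppose that*
$$
sd\to0,\qquad \ell/s\to0,\qquad\kappa\to0, \tag{3.8}
$$
*and that $M\to\infty$, $\|z\|_\infty\to0$ and $\|Xb\|=O(1)$. Then, under (3.7),*
$$
\Pr(P\le\alpha)\to1-\Phi\big(\Phi^{-1}(1-\alpha)-\theta\big).
$$
*This is the limiting power of the Neyman–Pearson test of (1.1) against (3.7) with $\beta^*$ known.*

3. *Condition (3.8) holds in each of the following cases.*
   - *The design is arbitrary, $\ell d^2\to0$, and $s=\ell^{1/4}d^{-1/2}$.*
   - *The design consists of an intercept and independent standard Gaussian entries, $d=o(\sqrt{n/\log n})$, and $s=\sqrt{(\log n)/n}$. Here (3.8) holds in probability over $X$.*

The noise level is constrained from both sides.

- **Small noise gives validity.** The condition $s\ll1/d$ makes the posterior insensitive to the estimation error.
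- **Large noise gives fresh labels.** The condition $s\gg\ell$ hides each individual label. Since $d\le n\ell$, it also gives $I(Y;T)=o(n)$.

Both conditions can be met exactly when $\ell d\to0$, for example with $s=\sqrt{\ell/d}$.

### 3.3. Discussion and Applications

The copies contain no new information about $\beta^*$. They supply a reference distribution, which can be used in several ways.

1. **Model checking.** Theorem 1 allows any statistic, such as the improvement in fit achieved by a flexible classifier.

2. **Observational studies.** Let $Y$ be an ignorable treatment with a logistic propensity score. Under the sharp null hypothesis, the outcomes can be held fixed inside $S$. This gives a computable version of Rosenbaum's test [1] for continuous covariates.

3. **Sparse models.** Suppose that a selector, such as the adaptive LASSO [18], misses the exact support with probability $\pi$. Running the method on the selected columns agrees with running it on the true columns outside an event of probability $\pi$. The error is thus at most $\varepsilon+\pi$, with $d$ and $\ell$ computed from the true columns.

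4. **Several experts.** If $m$ independent experts label each item according to (1.1), repeat each row $m$ times. The leverage becomes $\ell/m$, so balanced designs allow $d=o(\sqrt{mn})$.

## 4. Birth–Death Sampling Algorithm

Fix $T$, and take $h$ from (3.4) with $\beta=\hat\beta$. Consider the continuous-time chain on $\{0,1\}^n$ in which each label equal to 1 becomes 0 at rate one, and label $i$ becomes 1 at rate

$$
c_i(y)=(1-y_i)\,e^{h_i}\prod_{j\ne i}(1-K_{ij})^{y_j}. \tag{4.1}
$$

The birth rates can be exponentially large. This does not slow an event-by-event simulation, because two births at one coordinate must be separated by a death.

> **Algorithm 1: Exchangeable relabeling**
>
> **Input:** design $X$, labels $Y$, noise level $s$, number of copies $M$, accuracy $\delta\in(0,1)$.
>
> 1. Form the matrices (3.1) and draw the summary (3.2).
> 2. Fit $\hat\beta$ from (3.5), and compute $h$ from (3.3) and (3.4).
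> 3. Set $t=(n/2)\log2+\log(M/\delta)$.
> 4. Independently for $j=1,\dots,M$, start the chain at $Y$ and run it for time $t$. Call its final state $Y^{(j)}$.
>
> **Output:** $Y^{(1)},\dots,Y^{(M)}$.

The runs in Step 4 can be carried out in parallel. Their guarantee is proved in Appendix C.

**Theorem 3 (Convergence and Running Time).** *Assume (A1).*

1. *For every value of $T$, the chain is reversible with respect to $\mu_{\hat\beta}$ and has spectral gap at least one.*
2. *The output has exchangeability error at most $\varepsilon+\delta$. Jointly with $(Y,T)$, it is within TV distance $2\varepsilon+\delta$ of the ideal copies. Theorem 1(2) holds with $\alpha+\delta$ in place of $\alpha$ on the right side, provided $\alpha+\delta<1$. Theorem 2(2) holds if $\delta\to0$.*
3. *After the matrix computations and the single convex fit in Steps 1 and 2, each copy costs $O(n^3+n^2\log(M/\delta))$ arithmetic operations in expectation.*

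**Remark 1.** If we conditioned on $U$ alone, the pair factor in (3.4) would be $e^{-K_{ij}}$. The proof would then involve the matrix with entries $1-e^{-K_{ij}}$, which need not be positive semidefinite. Adding $W$ replaces this matrix by $K$. This one change yields both the spectral gap and the factor $\sqrt d$ gained in Theorem 1.

## 5. Sharpness of the Dimension Condition

Consider any method that draws one copy $Y'$ from a kernel $Q(\cdot\mid Y)$, which may depend on $X$. Give the coefficients the prior $\beta\sim N(0,(X^\top X)^{-1})$. Let $\bar\varepsilon>0$ be an upper bound on the prior mean of

$$
\operatorname{TV}\big(\operatorname{Law}_\beta(Y,Y'),\operatorname{Law}_\beta(Y',Y)\big).
$$

This distance is at most twice the exchangeability error. Under the prior, each logit has variance at most $\ell$. Hence (A2) holds with $v_0=1/6$ except with probability $2ne^{-1/(2\ell)}$. The following result is proved in Appendix D.

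**Theorem 4 (Relabeling Requires Balancing).**

1. *For every design, every kernel $Q$, every $u\in(0,1]$ and every $\rho>0$,*
$$
\Pr\big(\|H(Y-Y')\|\ge\rho\big)\le\frac{4\bar\varepsilon}u+\frac u\rho .
$$
2. *Let $X$ have independent standard Gaussian entries, and fix $\rho>0$. With probability at least $1-e^{-d/4}-e^{-n/2}$, no $\zeta\in\{-1,0,1\}^n$ with $\|H\zeta\|\le\rho$ satisfies*
$$
\frac{72\rho^2n}d\le\|\zeta\|_1\le\frac d{4\log(2n+1)}.
$$

Part 1 confines a valid copy, with high probability, to a set of the form $\{y:\|H(y-Y)\|\le\rho\}$. Part 2 shows that this set has a gap around $Y$ once $d^2\gg n\log n$. A walk inside it that changes one label at a time can then alter only $O(n/d)$ labels. This obstruction is unconditional.

To cover all polynomial-time methods, we need a hardness hypothesis.

- **(H)** Fix $\gamma>0$, let $n^\gamma\le d\le n^{1-\gamma}$, and let $X$ be standard Gaussian. No polynomial-time algorithm finds, with probability bounded away from zero for infinitely many $n$, a nonzero $\zeta\in\{-1,0,1\}^n$ with $\|X^\top\zeta\|\le n^{-\gamma}(d/\sqrt n)\|\zeta\|$.

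The scale $d/\sqrt n$ is the computational threshold proposed for this problem by Bogdanov, Rosen, Vafa and Vaikuntanathan [19]. Related evidence for the binary perceptron is in [20]. Hypothesis (H) is unproved, and it is used only in the next statement.

**Corollary 1.** *Assume (H), with $X$ and $d$ as above. Suppose that, with probability tending to one over $X$, a polynomial-time method has error at most $\bar\varepsilon\to0$ and changes at least $cn$ labels on average, for a constant $c>0$. Then $\bar\varepsilon\ge n^{-o(1)}d/\sqrt n$. In particular, no such method exists for $d\ge n^{1/2+\gamma}$.*

For these designs and $d=o(\sqrt n)$, Algorithm 1 with $s=8\ell$ and $\delta=1/n$ changes a constant fraction of the labels and has error $O(d/\sqrt n)$. It therefore matches this bound.

## 6. Conclusion and Future Work

Suitably designed noise makes posterior labels computable and nearly independent of the unknown coefficients. This gives polynomial-time approximate co-sufficient sampling for logistic regression whenever $\ell d\to0$ and the Fisher information is nondegenerate.

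Two limitations remain. For arbitrary designs, we prove validity and freshness when $\ell d\to0$, but optimal local power only when $\ell d^2\to0$. Also, optimality among all polynomial-time methods depends on (H). Further directions include multi-class labels, overdispersed vote counts as in [5], and rapid mixing without the extra summary $W$.

## Appendix A. Proof of Theorem 1

### A.1. A Basic Lemma

**Lemma 1.** *Assume (A1). For any $h\in\mathbb R^n$, let $\nu(y)\propto e^{h^\top y}\prod_{i<j}(1-K_{ij})^{y_iy_j}$. The chain (4.1) is reversible with respect to $\nu$ and has spectral gap at least one. Moreover,*

$$
\operatorname{Var}_\nu\big((Xb)^\top y\big)\le s\|Xb\|^2\qquad\text{for all }b\in\mathbb R^d.
$$

**Proof.** Expectations are under $\nu$. A term containing a factor $y_i$ or $c_i$ is read as zero when that factor vanishes. If $y_i=0$, then $c_i(y)=\nu(y+e_i)/\nu(y)$. Hence, for any function $\varphi$,

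$$
\mathbb E[y_i\varphi(y-e_i)]=\mathbb E[c_i(y)\varphi(y)]. \tag{A.1}
$$

On $\{y_i=0\}$, put $D_if(y)=f(y+e_i)-f(y)$. For functions $u_i$ defined on $\{y_i=0\}$, put

$$
D^*u(y)=\sum_i\big[y_iu_i(y-e_i)-c_i(y)u_i(y)\big].
$$

By (A.1),

$$
\mathbb E[f\,D^*u]=\sum_i\mathbb E[c_iu_iD_if]. \tag{A.2}
$$

The generator of the chain is $L=-D^*D$, so (A.2) gives reversibility. The chain is irreducible because every single-label change has positive rate.

For $j\ne i$ and $y_i=0$, we have $c_j(y+e_i)=(1-K_{ij})c_j(y)$. Therefore

$$
D_i(D^*u)=(1+c_i)u_i+\sum_{j\ne i}\Big[y_j(D_iu_j)(y-e_j)-(1-K_{ij})c_jD_iu_j+K_{ij}c_ju_j\Big].
$$

Applying (A.1) in coordinate $j$ gives

$$
\mathbb E\big[c_iu_i\,y_j(D_iu_j)(y-e_j)\big]=(1-K_{ij})\,\mathbb E\big[c_ic_j\,u_i(y+e_j)\,D_iu_j\big].
$$

Substituting these two identities into (A.2) with $f=D^*u$ yields

$$
\begin{aligned}
\mathbb E(D^*u)^2={}&\sum_i\mathbb E[c_iu_i^2]+\sum_i\mathbb E[c_i^2u_i^2]+\sum_{i\ne j}K_{ij}\mathbb E[c_iu_ic_ju_j]\\
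&+\sum_{i\ne j}(1-K_{ij})\,\mathbb E[c_ic_j\,D_ju_i\,D_iu_j].
\end{aligned}
$$

Take $u_i=D_ig$ and put $q_i=c_iD_ig$. Then $D_ju_i=D_iu_j$, so the last sum is nonnegative. Since $K_{ii}\le1$,

$$
\mathbb E(Lg)^2\ge\mathbb E[g(-Lg)]+\mathbb E[q^\top Kq]. \tag{A.3}
$$

Both terms on the right are nonnegative. If $-Lg=\lambda g$ with $g\neq0$ and $\lambda>0$, then (A.3) gives $\lambda^2\ge\lambda$. This proves the gap.

Now let $f=(Xb)^\top y$, and solve $-Lg=f-\mathbb Ef$. By (A.2), Cauchy–Schwarz and (A.3),

$$
\operatorname{Var}f=\mathbb E[q^\top Xb]\le\|Xb\|\,(\mathbb E\|Hq\|^2)^{1/2}
=\sqrt s\,\|Xb\|\,(\mathbb E\,q^\top Kq)^{1/2}\le\sqrt s\,\|Xb\|\sqrt{\operatorname{Var}f}.
$$

This proves the variance bound. ∎

### A.2. Proof of Parts 1 and 2

Condition on $T$. Write $\mu_*=\mu_{\beta^*}$ and $\hat\mu=\mu_{\hat\beta}$, and define

$$
\Gamma(t)=\log\mathbb E_{\mu_*}\exp\big(t(\hat\beta-\beta^*)^\top X^\top y\big).
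$$

Every linear exponential tilt of $\mu_*$ has the form in Lemma 1. Hence $\Gamma''(t)\le r^2$ for all real $t$, and $\Gamma(t)\le t\Gamma'(0)+r^2t^2/2$. In particular,

$$
\operatorname{KL}(\mu_*\|\hat\mu)=\Gamma(1)-\Gamma'(0)\le r^2/2.
$$

Pinsker's inequality gives

$$
\operatorname{TV}(\mu_*,\hat\mu)\le\min\{1,r/2\}. \tag{A.4}
$$

Given $T$, the data and the copies have law $\mu_*\otimes\hat\mu^{\otimes M}$. Its distance from the exchangeable law $\hat\mu^{\otimes(M+1)}$ is bounded by (A.4). Averaging over $T$ proves Part 1.

For Part 2, suppose that $r\le\rho$. For $\lambda>1$,

$$
\log\mathbb E_{\hat\mu}(\mu_*/\hat\mu)^\lambda=\Gamma(1-\lambda)+(\lambda-1)\Gamma(1)\le\lambda(\lambda-1)\rho^2/2.
$$

Let $\chi(y)\in[0,1]$ be the probability of rejection given $T$ and $Y=y$. Exchangeability gives $\mathbb E_{\hat\mu}\chi\le\alpha$. By Hölder's inequality,

$$
\mathbb E_{\mu_*}\chi\le\alpha^{1-1/\lambda}e^{(\lambda-1)\rho^2/2}. \tag{A.5}
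$$

Choose $\lambda=1+\sqrt{2\log(1/\alpha)}/\rho$. The right side is then at most $\alpha\exp(\rho\sqrt{2\log(1/\alpha)})$. Averaging over $T$ and adding $\Pr(r>\rho)$ proves Part 2.

### A.3. Proof of Part 3

Put $G=\|H(Y+\sqrt s\,\xi-p)\|$. Then $\mathbb EG^2\le d(1/4+s)\le d$.

If $\|X\Delta\|\le\ell^{-1/2}$, then $|x_i^\top\Delta|\le\sqrt\ell\,\|X\Delta\|\le1$ for all $i$. The logarithm of the Bernoulli variance is a 1-Lipschitz function of the logit. By (A2), the Hessian of $F$ is therefore at least $(v_0/e)X^\top X$ on the segment from $\beta^*$ to $\beta^*+\Delta$. Consequently,

$$
\Delta^\top\nabla F(\beta^*+\Delta)\ge(v_0/e)\|X\Delta\|^2-G\|X\Delta\|.
$$

Let $r_0=e\sqrt s\,G/v_0$. If $r_0<1$, then $eG/v_0<\ell^{-1/2}$, and the right side is positive whenever $eG/v_0<\|X\Delta\|\le\ell^{-1/2}$. Since $F$ is strictly convex, its minimizer exists and satisfies $r\le r_0$.

Thus $\min\{1,r\}\le r_0$ in all cases, and $\varepsilon\le\mathbb Er_0\le(e/v_0)\sqrt{sd}$. ∎

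## Appendix B. Proof of Theorem 2

### B.1. A Conditional Normal Approximation

Work under (1.1). Put $N_{ij}=K_{ij}/(1-K_{ij})$, so that $N_{ii}\le2\ell/s$. For $z\in\mathbb R^n$, define

$$
f(y)=z^\top(y-p),\qquad R(z)=(Vz)^\top N(Vz)+\sum_iz_i^2v_ip_i^2N_{ii}.
$$

Let $d_W$ denote the 1-Wasserstein distance.

**Lemma 2.** *We have $\operatorname{Var}(\mathbb E[f(Y)\mid T])\le R(z)$. If $z^\top Vz=1$, then also*

$$
\mathbb E\,d_W\big(\operatorname{Law}(f(Y)\mid T),N(0,1)\big)\le2\sqrt{R(z)}+2\|z\|_\infty.
$$

**Proof.** Use the operators of Lemma 1 for $\mu_*$. Let $g=D^*u$, with constant functions $u_i=z_i(1-p_i)$. By (A.2), $\mathbb E[g(Y)\mid T]=0$.

Put $E_i=\exp(Z_i-J_{ii}/2)$. Equations (3.3), (3.4) and (4.1) give

$$
c_i(Y)=(1-Y_i)\frac{p_i}{1-p_i}E_i.
$$

It follows that

$$
f(Y)-g(Y)=\sum_iz_ip_i(1-Y_i)(E_i-1).
$$

The $E_i$ are independent of $Y$ and have mean one. Their covariances are $e^{J_{ij}}-1=N_{ij}$. Expanding the square gives $\mathbb E(f(Y)-g(Y))^2=R(z)$. Conditional Jensen's inequality proves the first claim.

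For the second claim we use Stein's method [21, Lemma 2.4]. The distance $d_W$ from the law of $f$ to $N(0,1)$ is at most

$$
\sup_\psi\big|\mathbb E[\psi'(f)-f\psi(f)]\big|,
$$

where $\psi$ ranges over functions with $\|\psi\|_\infty\le2$, $\|\psi'\|_\infty\le1$ and $\|\psi''\|_\infty\le2$. By (A.1) and (A.2),

$$
\mathbb E_{\mu_*}[g\,\psi(f)]=\sum_iz_i(1-p_i)\,\mathbb E_{\mu_*}\big[y_i\big(\psi(f)-\psi(f-z_i)\big)\big].
$$

Put $A=\sum_iz_i^2(1-p_i)y_i$. By Taylor's theorem, the right side differs from $\mathbb E_{\mu_*}[A\psi'(f)]$ by at most $\|z\|_\infty\mathbb E_{\mu_*}A$. The conditional Wasserstein distance is therefore at most

$$
2\,\mathbb E_{\mu_*}|f-g|+\mathbb E_{\mu_*}|A-1|+\|z\|_\infty\mathbb E_{\mu_*}A.
$$

Unconditionally, $A(Y)$ has mean one and variance at most $\|z\|_\infty^2$. Averaging over $T$ completes the proof. ∎

### B.2. Proof of Part 1

An independent draw from $\mu_*$ disagrees with $Y_i$ with probability

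$$
2\,\mathbb E\operatorname{Var}(Y_i\mid T)=2v_i-2\operatorname{Var}(\mathbb E[Y_i\mid T]).
$$

By Lemma 2, the last variance is at most $R(e_i)=v_ip_iN_{ii}\le\ell/(2s)$. By (A.4), drawing from $\hat\mu$ instead changes the probability by at most $\varepsilon$. This proves the first bound.

Since $U$ and $W$ are independent given $Y$, we have $I(Y;T)\le I(Y;U)+I(Y;W)$. The Gaussian maximum entropy bound and $V\preceq I/4$ give

$$
I(Y;U)\le\frac d2\log\Big(1+\frac1{4s}\Big),\qquad I(Y;W)\le\frac18\operatorname{tr}\Psi.
$$

Finally, $\Psi_{ii}\le K_{ii}^2$, so $\operatorname{tr}\Psi\le\ell d/s^2$.

### B.3. Proof of Part 2

We first work under the null hypothesis. The vector $a=Vz$ satisfies $Ka=0$ and $\|a\|^2\le1/4$. Since $N=\sum_{k\ge1}K^{\circ k}$,

$$
R(z)\le\kappa/4+2\ell/s\to0.
$$

By Lemma 2, the law of $f$ under $\mu_*$ converges to $N(0,1)$ in probability. By Lemma 1, the variance of $(Xb)^\top y$ under $\mu_*$ is at most $s\|Xb\|^2\to0$. There is thus a centering $m(T)$ such that

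$$
w^\top Y-m(T)=f(Y)+o_P(1),
$$

and the law of $w^\top y-m(T)$ under $\mu_*$ converges to $N(0,1)$ in probability. The same holds under $\hat\mu$, because $\varepsilon\to0$.

The limit is continuous, so the distribution functions converge uniformly. Since $M\to\infty$,

$$
P=1-\Phi(f(Y))+o_P(1). \tag{B.1}
$$

Because $\|z\|_\infty\to0$ and $z^\top Vz=1$, the log-likelihood ratio of (3.7) to (1.1) is $\theta f(Y)-\theta^2/2+o(1)$. This is also the log-likelihood ratio of the whole experiment, since $T$ and the copies are generated from $Y$ by the same kernel under both hypotheses.

By contiguity, (B.1) holds under (3.7). By Le Cam's third lemma, $f(Y)$ converges in law to $N(\theta,1)$ there. This gives the stated power. The Neyman–Pearson test rejects for large $f(Y)$, so it has the same limiting power.

### B.4. Proof of Part 3

The matrix $\sum_{k\ge2}K^{\circ k}$ has entries between $0$ and $2K_{ij}^2$. Its row sums are at most $2H_{ii}/s^2$, so $\kappa\le2\ell/s^2$. With $s=\ell^{1/4}d^{-1/2}$, we have $sd=(\ell d^2)^{1/4}$ and $\ell/s^2=(\ell d^2)^{1/2}$. This proves the first case.

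For the second case, write $x_i=(1,g_i)$ with $g_i\sim N(0,I_{d-1})$. Put

$$
\bar d=d+\log n=o(\sqrt n),\qquad \sigma^2=sn/2=\tfrac12\sqrt{n\log n}.
$$

Standard Gaussian concentration gives, with probability tending to one,

$$
X^\top X\succeq\tfrac n2I,\qquad\max_i\|x_i\|^2\le C\bar d,\qquad\max_{i\ne j}|x_i^\top x_j|\le C\sqrt{\bar d\log n}.
$$

Thus $\ell/s\to0$, while $sd\to0$ by assumption. Also $K\preceq\bar K:=XX^\top/\sigma^2$, so $K^{\circ k}\preceq\bar K^{\circ k}$ for every $k$ by the Schur product theorem. Bounding row sums shows that the terms with $k\ge4$ contribute to $\kappa$ at most

$$
C(\bar d^4+n\bar d^2\log^2n)/\sigma^8\to0.
$$

For $k=2,3$, use the Hermite tensors

$$
\mathcal H_2(g)=gg^\top-I,\qquad
\mathcal H_3(g)_{jkl}=g_jg_kg_l-g_j\delta_{kl}-g_k\delta_{jl}-g_l\delta_{jk}.
$$

Put $B_k(a)=\|\sum_ia_i\mathcal H_k(g_i)\|^2$, with the Euclidean norm on tensors. If $X^\top a=0$, then $\sum_ia_i=0$ and $\sum_ia_ig_i=0$. Expanding $(1+g_i^\top g_j)^k$ gives

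$$
a^\top\bar K^{\circ2}a=B_2(a)/\sigma^4,\qquad a^\top\bar K^{\circ3}a=(3B_2(a)+B_3(a))/\sigma^6.
$$

For independent positive semidefinite matrices $A_i$ of order $q$, it is known [22] that

$$
\mathbb E\Big\|\sum_iA_i\Big\|\le C\Big(\Big\|\sum_i\mathbb EA_i\Big\|+\log(2q)\,\mathbb E\max_i\|A_i\|\Big).
$$

Apply this to the outer products of the vectorized tensors $\mathcal H_k(g_i)$. Each has expectation of norm at most $k!$, and $\mathbb E\max_i\|\mathcal H_k(g_i)\|^2\le C\bar d^k$. Hence

$$
\sup_{\|a\|=1}B_k(a)=O_P(n+\bar d^k\log n).
$$

Since $\sigma^4=(n\log n)/4$, both remaining terms vanish in probability. ∎

## Appendix C. Proof of Theorem 3

Part 1 is contained in Lemma 1.

For Part 2, fix $T$. Let $P_t$ be the transition matrix of the chain, and let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $-L$. Reversibility gives

$$
\sum_y\hat\mu(y)\,\chi^2\big(P_t(y,\cdot)\,\|\,\hat\mu\big)=\operatorname{tr}P_{2t}-1=\sum_{k\ge2}e^{-2t\lambda_k}\le2^ne^{-2t}=(\delta/M)^2.
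$$

We use $\operatorname{TV}\le\sqrt{\chi^2}$, Jensen's inequality and subadditivity over the $M$ runs. They show that, if the common starting point has law $\hat\mu$, the starting point and the outputs are jointly within $\delta$ of $\hat\mu^{\otimes(M+1)}$.

The actual starting point has law $\mu_*$, which adds at most $\operatorname{TV}(\mu_*,\hat\mu)$. Passing from $\hat\mu^{\otimes(M+1)}$ to the ideal law adds the same amount again. Averaging over $T$ gives the bounds $\varepsilon+\delta$ and $2\varepsilon+\delta$.

With a starting point from $\hat\mu$, the rejection probability is at most $\alpha+\delta$, so (A.5) applies with that value. If $\varepsilon,\delta\to0$, then (B.1) transfers to the computed copies under the null hypothesis. The contiguity argument is unchanged.

For Part 3, the total death rate is at most $n$, so the expected number of deaths by time $t$ is at most $nt$. Births exceed deaths by at most $n$. The expected number of jumps is therefore at most $2nt+n$.

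We store the $n$ numbers $e^{h_i}\prod_{j\ne i}(1-K_{ij})^{y_j}$. Drawing the next jump and updating these numbers takes $O(n)$ operations. The expected cost of one copy is thus $O(n^2t)$. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

**Part 1.** Put $\zeta=Y-Y'$. The log-likelihood ratio of the law of $(Y,Y')$ to its swapped version is

$$
\Lambda=\beta^\top X^\top\zeta+\log\frac{Q(Y'\mid Y)}{Q(Y\mid Y')}\in(-\infty,\infty].
$$

We have $\mathbb E|1-e^{-\Lambda}|\le2\bar\varepsilon$. If $|\Lambda|>u$, then $|1-e^{-\Lambda}|\ge u/2$. Hence $\Pr(|\Lambda|>u)\le4\bar\varepsilon/u$.

The posterior of $\beta$ given $(Y,Y')$ equals its posterior given $Y$. In the coordinates $\vartheta=(X^\top X)^{1/2}\beta$, its negative log-density has Hessian between $I$ and $\frac54I$. On any line, comparison with a Gaussian at the mode bounds the conditional density by $\sqrt{5/(8\pi)}<1/2$. Every projection of $\vartheta$ onto a unit vector therefore has density at most $1/2$.

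Given $(Y,Y')$, the variable $\Lambda$ is either infinite or affine in $\vartheta$, with gradient of norm $\|H\zeta\|$. When $\|H\zeta\|\ge\rho$, it follows that $\Pr(|\Lambda|\le u\mid Y,Y')\le u/\rho$. Adding the two bounds proves Part 1.

**Part 2.** With probability at least $1-e^{-n/2}$, we have $\|X\|\le3\sqrt n$. On this event, $\|X^\top\zeta\|\le3\sqrt n\,\|H\zeta\|$ for all $\zeta$.

For a fixed $\zeta$ with $k$ nonzero entries, $\|X^\top\zeta\|^2/k$ has law $\chi_d^2$. If $k\ge72\rho^2n/d$ and $\|H\zeta\|\le\rho$, this variable is at most $d/8$. By the Chernoff bound, that has probability at most $(e^{7/8}/8)^{d/2}\le e^{-d/2}$.

There are at most $(2n+1)^{k_1}=e^{d/4}$ vectors with at most $k_1=d/(4\log(2n+1))$ nonzero entries. A union bound completes the proof. ∎

**Corollary 1.** Given $X$, draw $\beta$ from the prior, draw $Y$ from the model, and run the method. Put $\zeta=Y-Y'$.

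Since $\|\zeta\|^2\le n$ and $\mathbb E\|\zeta\|^2\ge cn$, we have $\|\zeta\|^2\ge cn/2$ with probability at least $c/2$. Apply Theorem 4(1) with $C=20/c$, $u=C\bar\varepsilon$ and $\rho=Cu$. It gives $\|H\zeta\|<C^2\bar\varepsilon$ except with probability $c/4$.

With probability at least $c/4-o(1)$, we have therefore found a nonzero $\zeta$ with

$$
\|X^\top\zeta\|\le3\sqrt n\,C^2\bar\varepsilon=O(\bar\varepsilon)\|\zeta\|.
$$

Hypothesis (H), applied with arbitrarily small $\gamma$, gives the claim. ∎
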